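# Limits of Sparse Preconditioning Chains for Systems with Large Spectral Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A\in\mathbb R^{n\times d}$ have $s$-sparse rows and $k$ large spectral outliers. Liu, Nguyen, Peng, and Yang solve $A^\top Ax=b$ in time

$$n^{o(1)}\widetilde O\big(ns+\sqrt{d/k}\,k^2+k^{\omega+\eta}\big).$$

The middle term arises because their preconditioning chain ends in a diagonal-plus-low-rank matrix $D+B^\top B$ of relative condition number $O(d/k)$. We show that no other choice of $D$ and $B$ improves the exponent of this term in the worst case.

For every $\epsilon>0$ we construct inputs with $ns\le k^{2-\Omega(1)}$ on which every $B$ with $m$ rows either has $\Omega(dk)$ nonzeros or gives condition number at least $(d/k)^{-\epsilon}d/(k+m)$. Condition number $O(s)$ is always attainable with $\widetilde O(k)$ sparse rows, and a second construction shows that this exponent is optimal too. Consequently, for chains with such endpoints and the usual cost accounting, the middle term can be lowered to $\sqrt{\min\{s,d/k\}}\,k^2$, and neither exponent $1/2$ can be reduced. These are unconditional bounds on this class of preconditioners. They are not time lower bounds for arbitrary algorithms.

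## 1 Introduction

A matrix that is well conditioned apart from $k$ large singular values has an ideal preconditioner: keep the top $k$ directions and replace the rest by a multiple of the identity. Writing it down takes $dk$ numbers, which can far exceed the size of a sparse input. Fast solvers therefore use a cheaper and cruder low-rank part, and compensate by iterating [DMY25, DS25].

Liu, Nguyen, Peng, and Yang [LNPY26] carry this out for sparse matrices. Call a full-column-rank $A\in\mathbb R^{n\times d}$ an *$(s,k)$-instance* if its rows have at most $s$ nonzeros and $\sigma_{k+1}(A)\le3\sigma_d(A)$. Write $H=A^\top A$. Their recursion stops at an *endpoint*, by which we mean a positive definite matrix

$$P=D+B^\top B,\qquad D\succeq0\text{ diagonal},\qquad B\in\mathbb R^{m\times d}.$$

For $k\le m\le d$, ridge leverage sampling gives an endpoint with $\widetilde O(m)$ sparse rows and relative condition number $\kappa(H,P)=O(d/m)$. At $m=k$, the endpoint is called about $\sqrt{d/k}$ times, and each call costs about $k^2$. This produces the term $\sqrt{d/k}\,k^2$, which is absent from the target running time posed in [ABB+26, Problem 2.5].

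It is natural to blame the sampling. A sampled row carries noise from the spectral tail, and the endpoint uses only $\widetilde O(ks)$ nonzeros when the algorithm could afford $k^2$. One might spend the surplus on cleaning the rows, by sketching, averaging, or power iteration followed by sparsification. Our main result rules out all such improvements to the exponent, even with unlimited preprocessing.

**Theorem 1.1 (Main theorem).** *For every $\epsilon\in(0,1)$ there are $c>0$ and an infinite family of $(s,k)$-instances with*

$$n^{1+c}s\le k^2\qquad\text{and}\qquad d/k\ge n^c$$

*such that every endpoint with $\mathrm{nnz}(B)\le c\,dk$ satisfies*

$$\kappa(H,P)\ \ge\ (d/k)^{-\epsilon}\,\frac{d}{k+m}.$$

The tradeoff of ridge sampling is thus nearly optimal at every ridge level at once. The threshold on $\mathrm{nnz}(B)$ is sharp up to a constant, because the truncated singular value decomposition has $m=k$, at most $dk$ nonzeros, and $\kappa\le9$. A description-length argument cannot give this threshold, since $A$ itself has polynomially fewer than $dk$ nonzeros.

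When $s<d/k$, one can do better by deleting light columns before sampling. This gain also has an optimal exponent.

**Theorem 1.2 (Row-sparsity threshold).**

*(a) Every $(s,k)$-instance has an endpoint with $\widetilde O(k)$ rows, each $s$-sparse, and $\kappa(H,P)=O(\min\{s,d/k\})$.*

*(b) For every $\epsilon\in(0,1)$ and integer $C\ge1$, there are $c>0$ and an infinite family of $(s,k)$-instances with $n^c\le s\le d/k$ and $ns^C\le k^2$ such that every endpoint with $m\le s^Ck$ and $\mathrm{nnz}(B)\le s^Ck^2$ satisfies $\kappa(H,P)\ge s^{1-\epsilon}$.*

To express these results as costs, let a *chain* be any sequence $H=P_0,P_1,\dots,P_L$ of positive definite matrices with $P_L$ an endpoint. Its *endpoint cost* is

$$\big(1+\mathrm{nnz}(B)+m^2\big)\prod_{i<L}\sqrt{\kappa(P_i,P_{i+1})}.$$

This is the accounting of [LNPY26, Lemmas 2.3 and 2.4], with logarithms dropped and with preprocessing and all intermediate levels made free.

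**Corollary 1.3 (Optimal endpoint cost).** *Every $(s,k)$-instance has a chain of endpoint cost $\widetilde O(ns+\sqrt{\min\{s,d/k\}}\,k^2)$. Conversely, let $\rho$ denote either $d/k$ or $s$, and let $\epsilon\in(0,1)$. There is an infinite family of instances with $ns\le k^2$ and $\rho\ge n^{\Omega(1)}$ on which every chain has endpoint cost at least $\rho^{1/2-\epsilon}k^2$.*

All our families have $O(\log n)$-bit rational entries and polynomially bounded norms and condition numbers, as [LNPY26] requires.

**Comparison.** The earlier lower bounds that we know for this problem concern dense inputs or matrix-vector queries. They do not address the middle term.

| Source | Setting | Bound |
|---|---|---|
| [DMY25] | Dense input, assuming $k\times k$ systems need $k^\omega$ time | $\Omega(d^2+k^\omega)$ time |
| [DLNR25, DEM26] | Matrix-vector access only | $\Omega(k)$ queries |
| [LNPY26] | Sampled chain | Middle term $\sqrt{d/k}\,k^2$ |
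| This work | All chains ending in $D+B^\top B$ | Middle term $\sqrt{\min\{s,d/k\}}\,k^2$, both exponents optimal |

Table 1: Bounds for systems with $k$ large outliers.

**What does the barrier cover?** The rows of $B$ are arbitrary real vectors and need not come from $A$. Three restrictions remain.

- The exponents are optimal in the worst case over parameters. We do not claim tightness for each triple $(d,s,k)$.
- In our families $\rho$ is a small power of $k$. Corollary 1.3 bounds the work per right-hand side. That work exceeds the one-time cost $k^\omega$ only if $\omega$ is close to $2$, whereas the current bound is $\omega\le9/4$ [Ope26].
- The model excludes endpoints $D+B^\top ZB$ with an arbitrary dense $Z$, implicitly represented factors, and the primal-dual chains of [DS25]. The cost also charges $m^2$ even if a particular endpoint could be solved faster.

**Related work.** Kelner, Koehler, Meka, and Rohatgi [KKMR21] show that a sparse precision matrix with a robustly dense near-kernel forces dense preconditioners for the Lasso. Lemma 4.3 uses the same principle. Here the dense subspace must instead be the *top* singular space of a sparse matrix, with a gap close to $d/k$ or $s$, and building such matrices is the main task. Lower bounds for spectral-norm sparsification [BKKS21] concern approximations sparser than the input. Our endpoints may be much denser than the input.

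We borrow several tools. One is the uncertainty principle of Donoho and Stark [DoS89]. Another is spread amplification, due to Indyk [Ind07] and Guruswami, Lee, and Razborov [GLR10]. Splitting a tensor power by degree is familiar from non-rigidity proofs [AW17]. The signed mixtures of noise operators in Section 6 go back to Pisier [Pis80] and Méla [Mel82].

### 1.1 Roadmap of the paper

Section 2 collects standard facts, and Section 3 explains the constructions. Section 4 reduces endpoint lower bounds to a property of the outlier subspace. Section 5 proves Theorem 1.1. Section 6 proves Theorem 1.2 and Corollary 1.3. Appendix A gives explicit, very sparse examples for all polynomial ranges of $k$.

## 2 Preliminaries

### 2.1 Notations

Norms are Euclidean or spectral. For positive definite $H$ and $P$, the quantity $\kappa(H,P)$ is the ratio of the extreme eigenvalues of $H^{-1}P$. It is submultiplicative along a chain, and it does not increase when both matrices are restricted to a set of coordinates. We write $X\approx_aY$ for $Y/a\preceq X\preceq aY$.

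The orthogonal projection onto $V$ is $\Pi_V$. For a coordinate set $U$, the vector $v_U$ is the restriction of $v$, and $I_U$ is the coordinate projection. For sign vectors, $x\circ z$ is the entrywise product and $x^U=\prod_{i\in U}x_i$. The notation $\widetilde O$ suppresses powers of $\log n$. Constants in the constructions may depend on $\epsilon$ and $C$.

### 2.2 Sampling and Embedding Primitives

**Lemma 2.1 (Ridge sampling; [CMM17], [LNPY26, Lemma 4.6]).** *Let $\nu>0$ and let $\lambda_j$ be the eigenvalues of $A^\top A$. Some matrix $B$ consisting of $\widetilde O\big(1+\sum_j\lambda_j/(\lambda_j+\nu)\big)$ rescaled rows of $A$ satisfies $B^\top B+\nu I\approx_2A^\top A+\nu I$.*

**Lemma 2.2 (Bonami's lemma; [O'D14, Chapter 9]).** *If $f:\{\pm1\}^r\to\mathbb R$ has degree at most $p$, then $\mathbb Ef^4\le9^p(\mathbb Ef^2)^2$.*

**Lemma 2.3 (Erasure-robust embedding).** *There are absolute constants $C_0\in\mathbb N$ and $\gamma\in(0,1/2)$ such that, for all large $\ell$, some $Q\in\mathbb R^{C_0\ell\times\ell}$ satisfies*

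$$\|u\|\le\|(Qu)_{U^c}\|\le\|Qu\|\le3\|u\|$$

*for every $u$ and every $U$ with $|U|\le\gamma C_0\ell$.*

*Proof.* Put $N=C_0\ell$ and take an $N\times\ell$ matrix of random signs. Let $C_0$ be large. By [Ver12, Theorem 5.39], a fixed submatrix with $N'$ rows has all its singular values in $\sqrt{N'}\pm\sqrt N/4$, except with probability $2e^{-c_0N}$ for an absolute $c_0>0$. For small $\gamma$, a union bound covers all deletions of at most $\gamma N$ rows. All these singular values then lie in $[0.45\sqrt N,1.25\sqrt N]$. Divide the matrix by $0.45\sqrt N$. □

## 3 Overview

**Spread outliers.** Suppose the outlier space $V$ lies a factor $\lambda$ above the tail, and every sparse vector has a constant fraction of its squared norm outside $V$. A sparse row of $B$ then has squared norm $O(\kappa)$, since otherwise it would overshoot $H$ on the tail. The endpoint must supply trace about $\lambda k$ on $V$, so $\kappa(k+m)\gtrsim\lambda k$. We therefore want a sparse matrix with a spread outlier space and $\lambda\approx d/k$.

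**Half-degree polynomials.** Let $F_1,\dots,F_p$ be Hadamard transforms on the $p$ factors of a tensor product of dimension $d_0$. A vector fixed by $F_1\cdots F_p$ cannot concentrate on $\sqrt{d_0}/4$ coordinates. On the other hand, a polynomial in the $F_i$ of degree slightly below $p/2$ has polynomially fewer than $\sqrt{d_0}$ nonzeros per row. We find such a polynomial that nearly isolates a pair of joint eigenspaces. Stacking random shifts of it flattens the error and gives a gap close to $d_0/k$.

**Amplification.** A sparse, well-conditioned map raises the spread from $\sqrt{d_0}$ to $\Omega(d)$. It raises the row sparsity by the same factor up to logarithms, so the polynomial separation between the two survives.

**The sparsity exponent.** For Theorem 1.2, the space $V$ is one Fourier level of the hypercube. Its projector is approximated by convolution with a signed measure of very small total variation. Sampling $s$ points from that measure gives an $s$-sparse matrix with gap close to $s$. Hypercontractivity shows that $V$ is spread.

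## 4 Spread Subspaces and Endpoints

### 4.1 The Endpoint Bound

**Definition 4.1 (Spread).** *A subspace $V$ is $(T,\mu)$-spread if $\|\Pi_VI_U\|^2\le\mu$ whenever $|U|\le T$.*

Equivalently, $\|v_U\|^2\le\mu\|v\|^2$ for all $v\in V$ and $|U|\le T$. It is also equivalent that $\|\Pi_Vf\|^2\le\mu\|f\|^2$ for every $f$ with at most $T$ nonzeros.

**Definition 4.2 (Separation).** *A matrix $G\in\mathbb R^{n_0\times d}$ separates $V$ with gap $\lambda$ at scale $w>0$ if*

$$G^\top G\succeq\lambda w^2\Pi_V\qquad\text{and}\qquad\|Gx\|\le w\|x\|\ \text{ for all }x\perp V.$$

*Put $n=n_0+d$. The matrix $A(G)\in\mathbb Q^{n\times d}$ is obtained by rounding each entry of $G/w$ to the nearest multiple of $1/n$ and appending the rows of $I_d$.*

In each application $\|G\|/w\le\mathrm{poly}(n)$. This gives the promised bounds on bit length, norm, and condition number.

**Lemma 4.3 (Endpoint bound).** *Let $V$ be a $(T,\mu)$-spread subspace of dimension $k\ge1$, where $T\ge1$ and $\mu<1$. Suppose $G$ has $s$-sparse rows and separates $V$ with gap $\lambda\ge4$. Then $A(G)$ is an $(s,k)$-instance, and each of its endpoints with $\mathrm{nnz}(B)\le kT/2$ satisfies*

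$$\kappa(H,P)\ge\frac{(1-\mu)\lambda}{20(1+2\mu m/k)}.$$

*Proof.* Rounding preserves zeros and changes $G/w$ by at most $1$ in norm. Hence $H\succeq I$ and

$$x^\top Hx\le5\|x\|^2\quad(x\perp V),\qquad v^\top Hv\ge\tfrac\lambda4\|v\|^2\quad(v\in V).$$

By Courant–Fischer, $\sigma_{k+1}^2\le5\le5\sigma_d^2$.

Rescale $P$ so that $H\preceq P\preceq\kappa H$. Let $f$ have at most $T$ nonzeros and satisfy $ff^\top\preceq P$. For $x=(I-\Pi_V)f$,

$$\|x\|^4=(f^\top x)^2\le\kappa\,x^\top Hx\le5\kappa\|x\|^2.$$

Spread gives $\|x\|^2\ge(1-\mu)\|f\|^2$. With $\Lambda=5\kappa/(1-\mu)$, we conclude that

$$\|f\|^2\le\Lambda,\qquad\|\Pi_Vf\|^2\le\mu\Lambda.\tag{1}$$

Taking $f=\sqrt{D_{ii}}\,e_i$ shows that $D\preceq\Lambda I$.

At most $k/2$ rows of $B$ have more than $T$ nonzeros. Let $V'$ consist of the vectors of $V$ orthogonal to those rows, so that $k'=\dim V'\ge k/2$. Every other row of $B$ satisfies (1). Therefore

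$$k'\lambda/4\le\mathrm{tr}(\Pi_{V'}P)\le k'\Lambda+m\mu\Lambda.$$

Dividing by $k'$ proves the bound. □

### 4.2 Spread Amplification

The next lemma adapts the method of [Ind07, GLR10]. We track the sparsity of the map and its effect on the gap.

**Lemma 4.4 (Amplification).** *Let $d_0$ be large and let $1\le T\le d_0$ be an integer. There is $S\in\mathbb R^{d\times d_0}$, with $d=\Theta(d_0\log d_0)$ and $O(d_0\log^2d_0/T)$ nonzeros per column, such that:*

1. *$\Delta I\preceq S^\top S\preceq9\Delta I$, where $\Delta=\lceil16\ln d_0\rceil$.*
2. *If $V$ is $(T,5/8)$-spread, then $SV$ is $(\gamma d/4,\,47/48)$-spread.*
3. *If $G$ separates $V$ with gap $\lambda$ at scale $w$, then $GS^\top$ separates $SV$ with gap $\lambda/9$ at scale $3\sqrt\Delta\,w$.*

*Proof.* Make $\Delta$ copies of each coordinate, and assign the copies independently and uniformly to $T$ buckets. Put $\ell=\lceil2d_0\Delta/T\rceil$. By the Chernoff bound, a given bucket receives more than $\ell$ copies with probability at most $e^{-\Delta/3}\le d_0^{-5}$.

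For a set $J$ of at most $T/4$ buckets, call a coordinate *$J$-bad* if more than half of its copies lie in $J$. By Hoeffding's inequality this has probability at most $e^{-\Delta/8}\le d_0^{-2}$, independently over coordinates. The probability that some $J$ has $T$ bad coordinates is thus at most $2^Td_0^Td_0^{-2T}\le2/d_0$. Fix an assignment in which no bucket overflows and every $J$ has fewer than $T$ bad coordinates.

For $v\in\mathbb R^{d_0}$, let $u_j\in\mathbb R^\ell$ list the values of the copies in bucket $j$, padded with zeros. With $Q$ from Lemma 2.3, define

$$Sv=(Qu_1,\dots,Qu_T).$$

Then $d=C_0\ell T$, and each column of $S$ has at most $\Delta C_0\ell$ nonzeros. Part 1 follows from $\sum_j\|u_j\|^2=\Delta\|v\|^2$.

For part 2, let $|U|\le\gamma d/4$. Let $J$ be the set of buckets in which $U$ contains more than a $\gamma$ fraction of the outputs. Then $|J|\le T/4$, so the set $Z$ of $J$-bad coordinates has size below $T$. For $v\in V$,

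$$\|(Sv)_{U^c}\|^2\ge\sum_{j\notin J}\|u_j\|^2\ge\frac\Delta2\|v_{Z^c}\|^2\ge\frac{3\Delta}{16}\|v\|^2\ge\frac{\|Sv\|^2}{48}.$$

For part 3, note that $x\perp SV$ implies $S^\top x\perp V$. Hence $\|GS^\top x\|\le3\sqrt\Delta\,w\|x\|$. The matrix $S\Pi_VS^\top$ has range $SV$, and its nonzero eigenvalues are at least $\Delta$. So $SG^\top GS^\top\succeq\lambda w^2\Delta\,\Pi_{SV}$. □

## 5 Constructing the Hard Instance

Fix an even integer $K\ge8$. For an integer $t\ge1$, set

$$p=K^2t,\qquad M=(p+1)e^{72t},\qquad d_0=4^{Kp}.$$

The base $e^{72}$ does not depend on $K$. For large $K$ and $t$, the quantity $M$ is therefore a small power of $K^{2t}$.

### 5.1 A Filter of Degree Below One Half

**Lemma 5.1 (Filter).** *There is a multilinear polynomial $\phi$ on $\{\pm1\}^p$ of degree at most $p/2-2Kt$ such that*

$$\phi(\pm\mathbf 1)=1,\qquad\sum_x\phi(x)^2\le M,\qquad\phi(x)^2\le MK^{-2t}\quad(x\ne\pm\mathbf 1).$$

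*Proof.* Let $g_j(x)=\binom pj^{-1}\sum_{|U|=j}x^U$. Suppose $x$ has $h$ negative entries. Expanding $x^U=\prod_{i:x_i=-1}(1-2\cdot\mathbf 1[i\in U])$ gives

$$g_j(x)=\sum_{l=0}^h(-2)^l\binom hl\binom jl\Big/\binom pl,$$

which is a polynomial in $j$ of degree at most $h$.

Choose the nodes $j_i=p/2-2K(t+i)$ for $0\le i\le t$. They are nonnegative even integers. Let $\psi_0,\dots,\psi_t$ be their Lagrange basis polynomials, let $X\sim\mathrm{Bin}(p,1/2)$, and define

$$\alpha_i=\mathbb E\,\psi_i(X),\qquad\phi=\sum_{i=0}^t\alpha_ig_{j_i}.$$

The degree is at most $j_0=p/2-2Kt$.

If $h\le t$, interpolation is exact, so

$$\phi(x)=\mathbb E\,g_X(x)=2^{-p}\sum_Ux^U=\mathbf 1[h=0].$$

All the nodes are even, so $\phi(-x)=\phi(x)$. Thus $\phi(\pm\mathbf 1)=1$, and $\phi$ vanishes at every other point within Hamming distance $t$ of $\pm\mathbf 1$.

Next put $Y=|X-p/2|/(2K)$. The nodes have spacing $2K$ and lie within $4Kt$ of $p/2$. Hence

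$$\sum_i|\psi_i(X)|\le\sum_i\frac{(Y+2t)^t}{i!\,(t-i)!}=\frac{2^t(Y+2t)^t}{t!}\le2^te^{Y+2t}.$$

Hoeffding's lemma gives $\mathbb Ee^Y\le2e^{p/(32K^2)}=2e^{t/32}$. It follows that $\sum_i|\alpha_i|\le e^{4t}$.

The standard entropy estimate for binomial coefficients gives

$$2^{-p}\binom p{j_i}\ge\frac{e^{-4(j_i-p/2)^2/p}}{p+1}\ge\frac{e^{-64t}}{p+1}.$$

By Parseval's identity,

$$\sum_x\phi(x)^2=\sum_i\alpha_i^2\,2^p\Big/\binom p{j_i}\le(p+1)e^{72t}=M.$$

Finally, suppose $t<h<p-t$. By symmetry, the value $\phi(x)$ is taken at $\binom ph\ge\binom pt\ge K^{2t}$ points. So $\phi(x)^2\le MK^{-2t}$. □

### 5.2 Commuting Hadamard Transforms

**Lemma 5.2 (Base construction).** *For all large $t$, there is a $(\sqrt{d_0}/4,\,5/8)$-spread subspace $V\subset\mathbb R^{d_0}$ of dimension $k=\Theta(d_0K^{-2t})$, and a matrix $G$ with at most $2^pd_0$ rows and at most $8^{-p}\sqrt{d_0}$ nonzeros per row, such that*

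$$\Pi_V\preceq G^\top G\preceq\Pi_V+\lambda^{-1}I,\qquad\lambda=\frac{K^{2t}}{2pM}.$$

*Proof.* Let $F$ be the orthogonal Sylvester–Hadamard matrix of order $4^K$. It is symmetric, with $F^2=I$ and trace zero. Identify $\mathbb R^{d_0}$ with $(\mathbb R^{4^K})^{\otimes p}$, and let $F_i$ apply $F$ to factor $i$. For $x\in\{\pm1\}^p$, let $W_x$ be the subspace on which $F_i=x_i$ for all $i$. These subspaces are orthogonal, and each has dimension $d_0/2^p$.

For $z\in\{\pm1\}^p$, define

$$G_z=\phi(z_1F_1,\dots,z_pF_p).$$

This matrix acts on $W_x$ as the scalar $\phi(z\circ x)$. A product of $j$ distinct $F_i$ has $4^{Kj}$ nonzeros per row. The number of nonzeros in a row of $G_z$ is therefore at most

$$2^p\,4^{K(p/2-2Kt)}=2^p\,16^{-p}\sqrt{d_0}=8^{-p}\sqrt{d_0}.$$

There are $2^{p-2}$ vectors $z$ with $z_1=1$ and $\prod_iz_i=1$. Place each of them in a set $\mathcal Z$ independently with probability $K^{-2t}$. Let $G$ be the vertical stack of the $G_z$ for $z\in\mathcal Z$, and put

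$$V=\bigoplus_{z\in\mathcal Z}(W_z\oplus W_{-z}).$$

The mean of $|\mathcal Z|$ tends to infinity with $t$. So with probability $1-o(1)$, the size of $\mathcal Z$ is within a factor $2$ of its mean, and $k=\Theta(d_0K^{-2t})$.

On $W_x$, the matrix $G^\top G-\Pi_V$ acts as the scalar

$$Y_x=\sum_{z\in\mathcal Z,\ z\ne\pm x}\phi(z\circ x)^2.$$

Put $\beta=MK^{-2t}$. By Lemma 5.1, $Y_x$ is a sum of independent variables in $[0,\beta]$, and its mean is at most $\beta$. Hence $\mathbb Ee^{Y_x/\beta}\le e^{e-1}$ and $\Pr[Y_x>2p\beta]\le e^{2-2p}$. A union bound over the $2^p$ values of $x$ gives the Loewner inequalities with probability $1-o(1)$. Fix a set $\mathcal Z$ for which both events hold.

It remains to check spread. Since $p$ is even, the entries of each of $\pm z$ have product $1$. So $F^{\otimes p}$ fixes $V$ pointwise, and $\Pi_V\preceq(I+F^{\otimes p})/2$. The entries of $F^{\otimes p}$ are $\pm d_0^{-1/2}$. If $f$ has at most $\sqrt{d_0}/4$ nonzeros, then

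$$\|\Pi_Vf\|^2\le\frac{\|f\|^2}2+\frac{\|f\|_1^2}{2\sqrt{d_0}}\le\frac58\|f\|^2.\qquad\square$$

### 5.3 Proof of the Main Theorem

*Proof of Theorem 1.1.* Choose an even $K$ with $K^{2\epsilon}\ge e^{73}$, and let $t\to\infty$. The matrix $G$ of Lemma 5.2 separates $V$ with gap $\lambda\to\infty$ at scale $\lambda^{-1/2}$. Apply Lemma 4.4 with $T=\sqrt{d_0}/4$, and take $A=A(GS^\top)$. Its parameters satisfy

$$n\le2^{p+1}d_0,\qquad s=O(8^{-p}p^2d_0),\qquad k=\Theta(d_0K^{-2t}),\qquad d/k=\Theta(pK^{2t}).$$

Since $K^{4t}\le2^p$, we get $ns/k^2=O(p^22^{-p})$. Also $\log n=\Theta(t)$. Hence $n^{1+c}s\le k^2$ and $d/k\ge n^c$ for some $c\in(0,\gamma/8]$ and all large $t$.

The subspace $SV$ is $(\gamma d/4,\,47/48)$-spread and is separated with gap $\lambda/9$. By Lemma 4.3, every endpoint with $\mathrm{nnz}(B)\le\gamma dk/8$ has

$$\kappa(H,P)=\Omega(\lambda)\cdot\frac k{k+m}=\Omega\big(p^{-2}K^{2t}e^{-72t}\big)\cdot\frac k{k+m}.$$

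By the choice of $K$, we have $(d/k)^{1-\epsilon}=O(pK^{2t}e^{-73t})$. For large $t$, therefore,

$$\kappa(H,P)\ge(d/k)^{1-\epsilon}\frac{k}{k+m}=(d/k)^{-\epsilon}\frac d{k+m}.\qquad\square$$

## 6 Row Sparsity and Chain Cost

### 6.1 Deleting Light Columns

*Proof of Theorem 1.2(a).* Normalize so that $\lambda_d(H)=1$ and $\lambda_{k+1}(H)\le9$. Then $\kappa(H,H+\nu I)\le1+\nu$. Lemma 2.1 at $\nu=d/k$ gives the bound $O(d/k)$, as in [LNPY26].

For the bound $O(s)$, apply Cauchy–Schwarz to each row to get $H\preceq s\,\mathrm{diag}(H)$. Let $U=\{i:H_{ii}>18\}$. Let $\Gamma$ be the principal submatrix of $H$ on $U$, scaled symmetrically to have unit diagonal. Then $\Gamma\preceq sI$. Since $H$ is at most $9I$ plus a positive semidefinite matrix of rank $k$, at most $k$ eigenvalues of $\Gamma$ exceed $1/2$. Thus

$$|U|=\mathrm{tr}\,\Gamma\le ks+|U|/2,\qquad\text{so}\qquad|U|\le2ks.$$

Form $A'$ by zeroing the columns of $A$ outside $U$. The diagonal bound gives $\|A-A'\|^2\le18s$, and hence

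$$A'^\top A'+sI\approx_{37}H+sI.$$

The matrix $A'^\top A'$ has rank at most $2ks$. By interlacing, at most $k$ of its eigenvalues exceed $9$. At $\nu=s$, the sum in Lemma 2.1 is therefore at most $k+18k$. Sampling rows of $A'$ gives the required endpoint. □

### 6.2 Signed Noise on the Hypercube

The following is a version of the kernels of [Pis80, Mel82] for a higher Fourier level.

**Lemma 6.1 (Signed noise).** *Let $K,p\ge1$ be integers and let $\theta=(6K)^{-p}$. There is a random pair $(\xi,\tau)\in\{0,\pm1\}\times[-\frac12,\frac12]$ with*

$$\mathbb E\,\xi\tau^j=\theta\cdot\mathbf 1[j=p]\qquad(0\le j\le Kp).$$

*Proof.* Let $f$ be a real polynomial of degree at most $Kp$ with $|f|\le1$ on $[-\frac12,\frac12]$. The trigonometric polynomial $f(\frac12\sin\zeta)$ is bounded by $1$ on the real line. By the maximum principle, it is bounded by $e^{Kp|\mathrm{Im}\,\zeta|}$ everywhere. The sine is onto $\mathbb C$ and $|\mathrm{Im}\,\zeta|\le|\sin\zeta|$, so $|f(z)|\le e^{2Kp|z|}$.

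Cauchy's estimate at radius $1/(2K)$ now bounds the coefficient of $z^p$ by $(2eK)^p\le1/\theta$. By the Hahn–Banach and Riesz theorems, $\theta$ times this coefficient is represented by a signed measure on $[-\frac12,\frac12]$ of total variation at most $1$. Draw $\tau$ from the absolute value of that measure, and let $\xi$ be its sign at $\tau$. With the leftover probability, set $\xi=\tau=0$. □

*Proof of Theorem 1.2(b).* The parameters here are separate from those of Section 5. Choose an integer $K$ with $(6K)^2\le4^{K\epsilon/2}$. Let $p\to\infty$ and set

$$s=4^{Kp},\qquad R=4^{K(4C+2)},\qquad r=Rp,\qquad d_0=2^r,\qquad k_0=\binom rp.$$

Then $\theta^2\ge s^{-\epsilon/2}$ and $9^p\le s$. From $R^p\le k_0\le(eR)^p$ and $2^R\ge(eR)^2$ we get

$$s^{4C+2}\le k_0\le d_0/k_0.\tag{2}$$

Identify $\mathbb R^{d_0}$ with the functions on $\{\pm1\}^r$, and let $V_0$ be the span of the $x^U$ with $|U|=p$. For $f\in V_0$ and a set $W$ of points, Cauchy–Schwarz and Lemma 2.2 give

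$$\|f_W\|^2\le3^p\sqrt{|W|/d_0}\;\|f\|^2.$$

So $V_0$ is $(T,s^{-C})$-spread for $T=d_0s^{-2C-1}$.

Draw $s$ independent pairs $(\xi_i,\tau_i)$ from Lemma 6.1. Given $\tau_i$, draw $z_i\in\{\pm1\}^r$ with independent entries of mean $\tau_i$. Define the symmetric matrix $G_0$ by

$$(G_0f)(x)=\sum_{i=1}^s\xi_if(x\circ z_i).$$

Its rows are $s$-sparse, and its eigenvalue on $x^U$ is $\sum_i\xi_iz_i^U$. The mean of this eigenvalue is $\theta s$ if $|U|=p$. Otherwise the mean has absolute value at most $s2^{-Kp}=\sqrt s$.

By Hoeffding's inequality, each eigenvalue deviates from its mean by more than $2\sqrt{sr}$ with probability at most $2e^{-2r}$. Fix an outcome in which none of the $2^r$ eigenvalues does. For large $p$, the eigenvalues on $V_0$ are then at least $\theta s/2$. So $G_0$ separates $V_0$ at scale $3\sqrt{sr}$ with gap

$$\lambda=\frac{\theta^2s}{36r}\ge\frac{s^{1-\epsilon/2}}{36r}.$$

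Let $G$ and $V$ be direct sums of $u=\lfloor d_0/(2k_0s^{3C+1})\rfloor$ copies of $G_0$ and $V_0$. By (2), $u\ge1$. Direct sums preserve the gap and the spread parameters. The instance $A(G)$ has $k=uk_0$, $d=ud_0$, and $n=2d\le d_0^2=s^{O(1)}$. Using (2) again,

$$\frac dk\ge s,\qquad\frac{k^2}n\ge\frac{k_0}{8s^{3C+1}}\ge s^C,\qquad s^Ck^2\le\frac{kT}2.$$

Lemma 4.3 therefore applies to every endpoint with $\mathrm{nnz}(B)\le s^Ck^2$. If also $m\le s^Ck$, it gives $\kappa(H,P)\ge\lambda/120$. This exceeds $s^{1-\epsilon}$ for large $p$. □

### 6.3 Final Proof

*Proof of Corollary 1.3.* For the upper bound, use the two-term chain formed by $H$ and the endpoint of Theorem 1.2(a). Its endpoint cost is $\widetilde O\big(\sqrt{\min\{s,d/k\}}\,(ks+k^2)\big)$, and $\sqrt{d/k}\,ks\le ns$.

For the lower bound, take a large instance $A$ from Theorem 1.1 if $\rho=d/k$, or from Theorem 1.2(b) with $C=1$ if $\rho=s$. We claim that each of its endpoints with $m\ge k$ satisfies

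$$\sqrt{\kappa(H,P)}\,\big(\mathrm{nnz}(B)+m^2\big)\ge\tfrac12\rho^{(1-\epsilon)/2}k^2.\tag{3}$$

If the endpoint violates a size hypothesis of the relevant theorem, then $\mathrm{nnz}(B)+m^2=\Omega(\rho k^2)$, which suffices. Otherwise $\kappa(H,P)\ge\rho^{1-\epsilon}k/(2m)$, which also gives (3).

We add a block that forces $m\ge k$. Let $A_1$ have $2k$ columns. Its rows are those of $I_{2k}$ together with $n^3(e_{2i-1}+e_{2i})^\top$ for $1\le i\le k$. The block-diagonal matrix $A^+=A\oplus A_1$ is an $(s,2k)$-instance with $n^+=n+3k\le4n$ rows. Thus $n^+s\le(2k)^2$, and $\rho$ changes by at most a constant factor.

Consider a chain for $H^+=(A^+)^\top A^+$ with endpoint $P$, scaled so that $H^+\preceq P\preceq\kappa H^+$, where $\kappa=\kappa(H^+,P)$. By submultiplicativity, its endpoint cost is at least $\sqrt\kappa\,(1+\mathrm{nnz}(B)+m^2)$.

If $m\ge k$, restrict $P$ to the coordinates of $A$ and apply (3).

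If $m<k$, test $P\preceq\kappa H^+$ on each $e_{2i-1}-e_{2i}$. This shows that $D\preceq2\kappa I$ on the new coordinates. Some nonzero $x$ in the span of the vectors $e_{2i-1}+e_{2i}$ satisfies $Bx=0$. For this $x$,

$$2n^6\|x\|^2\le x^\top H^+x\le x^\top Px\le2\kappa\|x\|^2.$$

So $\sqrt\kappa\ge n^3\ge\rho k^2$.

In both cases the cost is $\Omega(\rho^{(1-\epsilon)/2}k^2)$. The spare factor $\rho^{\epsilon/2}$ absorbs all constants. □

## A Explicit Very Sparse Examples

Theorem 1.1 optimizes the condition number, but its inputs are sparser than $dk$ by only a small power. The next family makes the opposite trade.

**Proposition A.1.** *Let $2\le u<a$ be integers and let $q\ge4$ be a power of two. Put*

$$s=q^a,\qquad d=s^{u+1},\qquad k=1+(s-1)\binom au_q,$$

*where $\binom au_q$ counts the $u$-dimensional subspaces of $\mathbb F_q^a$. There is an explicit $(s,k)$-instance with $n\le2d$ on which every endpoint with $\mathrm{nnz}(B)\le dk/(2s^2)$ satisfies*

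$$\kappa(H,P)\ge\frac q{40}\cdot\frac k{k+m}.$$

For fixed $u$ and $a$, we have $s=d^{1/(u+1)}$ and $k=\Theta\big(d^{1-u^2/(a(u+1))}\big)$. So the exponent of $k$ can approximate any number in $(0,1)$ while $s\le d^\epsilon$. Taking $a\gg u\gg1$ gives inputs with at most $d^{1+\epsilon}$ nonzeros. On these inputs, every endpoint with $kd^{o(1)}$ rows and condition number $d^{o(1)}$ has at least $d^{2-\epsilon}$ nonzeros.

The matrix is a variant of the incidence matrix of a linearized Wenger graph [CLW+15]. The quotient step is in the spirit of [NS09].

*Proof.* Index the columns by $\mathbb F_s^{u+1}$. For each $x\in\mathbb F_s^*$ and each affine line with direction $(x,x^q,\dots,x^{q^u})$, give $G$ a row equal to $s^{-1/2}$ times the indicator of that line. There are fewer than $d$ rows. We have $G^\top G=\sum_xE_x$, where $E_x$ averages over the translations in the direction attached to $x$.

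The character $y\mapsto(-1)^{\mathrm{Tr}\langle c,y\rangle}$ is an eigenvector of $G^\top G$. Its eigenvalue is the number of nonzero roots in $\mathbb F_s$ of $\sum_{i=0}^uc_ix^{q^i}$. For $c\ne0$, the roots form an $\mathbb F_q$-subspace of dimension at most $u$. Each $u$-dimensional subspace occurs for exactly $s-1$ vectors $c$, namely the nonzero multiples of its subspace polynomial [LN97, Section 3.4].

Let $V$ be spanned by those characters and the constant function, so that $\dim V=k$. The eigenvalues are at least $q^u-1$ on $V$ and at most $q^{u-1}-1$ on $V^\perp$. Thus $G$ separates $V$ with gap $q$.

Now let $f$ have at most $T=s^{u-1}=d/s^2$ nonzeros. Define $\bar f$ on $\mathbb F_s^u$ by $\bar f(y)=\|f(y,\cdot)\|$, and let $\bar G$ be the same construction with $u-1$ in place of $u$. Applying Cauchy–Schwarz on the fibers, separately for each translation, gives $\|Gf\|^2\le\|\bar G\bar f\|^2$.

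The matrix $\bar G^\top\bar G$ has eigenvalue $s-1$ on constants and eigenvalues at most $q^{u-1}-1$ elsewhere. At most a fraction $T/s^u=1/s$ of $\|\bar f\|^2=\|f\|^2$ lies on constants. Hence

$$(q^u-1)\|\Pi_Vf\|^2\le\|Gf\|^2\le q^{u-1}\|f\|^2.$$

So $V$ is $(T,1/2)$-spread, and Lemma 4.3 completes the proof. □
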